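\documentclass[12pt, a4paper]{article}

\usepackage{amsmath, amsfonts, amsthm}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Prob}[1]{\mathbf{P}\left\{#1\right\}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ht}{\tilde{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Limit Laws for $U$-Quantile-Statistics\\ of Arbitrary Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Since the 1980s, the sample $p$-quantile of the values of a kernel on all $m$-subsets of a random sample has been known to be asymptotically normal, provided that an associated indicator kernel is non-degenerate. We drop this assumption. If the indicator kernel has Hoeffding rank $r$, we give a necessary and sufficient condition for the quantile to converge at rate $n^{r/2}$ to the corresponding multiple Wiener--It\^o integral. For any kernel, the levels $p$ at which the condition fails form a countable set if $r=2$, and a set of Hausdorff dimension at most $1-2/r$ if $r\ge3$. The dimension bound is sharp. For $r=2$ and $r=3$ we find all limit laws at rate $n^{r/2}$; they involve an independent subordinator. Examples are the median angle between random points on a sphere, and a Lipschitz kernel whose median has a limit with a Poisson component.
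\end{abstract}

\section{Introduction}

$U$-statistics go back to Hoeffding~\cite{hoeffding}. Let $\xi_1,\xi_2,\dots$ be i.i.d.\ with law $P$ on a measurable space $\mathcal S$. For a symmetric measurable function $k\colon\mathcal S^m\to\R$, the $U$-statistic with kernel $k$ is
\[
 U_n(k)=\binom nm^{-1}\sum_{J}k(\xi_J),
\]
where $J$ runs through the $m$-subsets of $\{1,\dots,n\}$ and $\xi_J=(\xi_i)_{i\in J}$.

Many robust estimators use a quantile of the terms of such a sum. Fix a symmetric measurable kernel $h$, let $F$ be the distribution function of $h(\xi_1,\dots,\xi_m)$, and put $F_n(x)=U_n(\Ind\{h\le x\})$. For $0<p<1$, the $p$th quantile and the \emph{$U$-quantile-statistic} are
\[
 \Ht_p=\inf\{x: F(x)\ge p\},\qquad \Ht_{pn}=\inf\{x: F_n(x)\ge p\}.
\]

Asymptotic normality of $\Ht_{pn}$ was obtained by Serfling~\cite{serfling84} and by Choudhury and Serfling~\cite{cs}. Mayer~\cite[Theorem~2.1]{mayer} proved it separately on each side of $\Ht_p$, assuming that $F$ is continuous at $\Ht_p$ with a positive one-sided derivative, and that
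\[
 \zeta=\Var\Prob{h(\xi_1,\dots,\xi_m)\le\Ht_p\mid\xi_1}>0 .
\]
Arcones~\cite{arcones} found the exact order of the remainder in the root-$n$ Bahadur representation, and Wendler~\cite{wendler} treated dependent samples. The most complete result on limit laws known to us is due to Ferger~\cite{ferger}. In the wider setting of convex $U$-processes, he removes differentiability, gives necessary and sufficient conditions for convergence, and shows that the limits are those found by Smirnov for ordinary quantiles. He too requires $\zeta>0$.

In this article we treat all kernels, including those with $\zeta=0$. For distances between uniform points on a sphere, for instance, $\zeta$ vanishes at every level $p$. One might expect that it suffices to replace the normal law by the limit law of the degenerate $U$-statistic $F_n(\Ht_p)$. This is false, even if $h$ is Lipschitz and $F$ has a continuous density that is positive at $\Ht_p$. A single observation can move $F_n$ by an amount of order $1/n$, and when $\zeta=0$ this is no longer negligible. We determine exactly when the expected limit holds, how large the set of levels at which it fails can be, and what replaces it for ranks two and three.

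Section~\ref{se:results} states the results and Section~\ref{se:proofs} proves them. Section~\ref{se:examples} contains three examples.

\section{Asymptotic distribution}\label{se:results}

Throughout, $F$ is continuous at $\Ht_p$, so that $F(\Ht_p)=p$. We write $f_-$ and $f_+$ for its left and right derivatives at $\Ht_p$, when these exist and are finite. For a kernel $k$ and $1\le j\le m$, let
\[
 k_j(y_1,\dots,y_j)=\E k(y_1,\dots,y_j,\xi_{j+1},\dots,\xi_m).
\]
Inside expectations, $k_j$ is evaluated at $\xi_1,\dots,\xi_j$, and $\E[X;A]$ means $\E(X\Ind_A)$.

Put $\psi=\Ind\{h\le\Ht_p\}-p$. The \emph{rank} $r$ at level $p$ is the least $j$ with $\E\psi_j^2>0$. It exists because $\E\psi_m^2=p(1-p)$, and $r=1$ if and only if $\zeta>0$. By the limit theorem for $U$-statistics of rank $r$ \cite{rv, dm},
\begin{equation}\label{eq:Z}
 Z_n:=n^{r/2}\bigl(p-F_n(\Ht_p)\bigr)\dto Z:=-\binom mr I_r(\psi_r),
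\end{equation}
where $I_r$ is the $r$-fold Wiener--It\^o integral with control measure $P$. A nonzero multiple integral has a density \cite{shigekawa} and mean zero. Hence the distribution function $\Psi$ of $Z$ is continuous, and $0<\Psi(0)<1$.

The kernel values between $\Ht_p$ and $x$ are counted by
\[
 g^x=\bigl|\Ind\{h\le x\}-\Ind\{h\le\Ht_p\}\bigr|,\qquad \delta_x=\E g^x=|F(x)-p|.
\]
We say that \emph{condition} $(L_+)$ holds if, for all $\eps>0$ and all integers $1\le j\le r/2$,
\begin{equation}\label{eq:L}
 \delta_x^{-1}\,\E\bigl[g^x_j;\ g^x_j>\eps\,\delta_x^{1-2j/r}\bigr]\to0
\end{equation}
along every sequence of points $x>\Ht_p$ with $0<\delta_x\to0$. Condition $(L_-)$ is the same with $x<\Ht_p$. These Lindeberg-type conditions say that the kernel values near $\Ht_p$ are not produced, to any appreciable extent, by a few exceptional $j$-tuples. Our main result is the following.

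\begin{theorem}\label{th:main}
Let $0<p<1$, let $F$ be continuous at $\Ht_p$, and let $r$ be the rank at level $p$. The following are equivalent.
\begin{enumerate}
\item[(i)] Condition $(L_+)$ holds.
\item[(ii)] As $n\to\infty$,
\[
 \sup_{x\ge\Ht_p}\Bigl|\Prob{\Ht_{pn}\le x}-\Psi\bigl(n^{r/2}(F(x)-p)\bigr)\Bigr|\to0 .
\]
\end{enumerate}
If $f_+$ exists and is positive, they are also equivalent to:
\begin{enumerate}
\item[(iii)] For all $t>0$,
\[
 \lim_{n\to\infty}\Prob{n^{r/2}(\Ht_{pn}-\Ht_p)\le t}=\Psi(f_+t).
\]
\end{enumerate}
The same holds with $(L_-)$, $x\le\Ht_p$, $f_-$ and $t<0$.
\end{theorem}

\begin{corollary}\label{co:main}
Suppose that $f_-=f_+=f>0$. Then $n^{r/2}(\Ht_{pn}-\Ht_p)\dto Z/f$ if and only if both $(L_-)$ and $(L_+)$ hold, and this is the case if and only if
\[
 \Ht_{pn}=\Ht_p+\frac{p-F_n(\Ht_p)}{f}+o_{\mathbf P}(n^{-r/2}).
\]
\end{corollary}

The conditions hold at most levels, whatever $h$ and $P$ are. Let $\mathcal P_r$ be the set of $p\in(0,1)$ such that $F$ is continuous at $\Ht_p$ and the rank at level $p$ is $r$. Let $\mathcal E_r\subset\mathcal P_r$ be the set of levels at which $(L_-)$ or $(L_+)$ fails.

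\begin{theorem}\label{th:levels}
For all $h$ and $P$, the set $\mathcal E_1$ is empty, $\mathcal E_2$ is at most countable, and for $r\ge3$ the $(1-2/r)$-dimensional Hausdorff measure of $\mathcal E_r$ is zero. For every $r\ge3$ there is a kernel of degree $r$, with $F$ uniform on $[0,1]$, for which $\mathcal E_r$ has Hausdorff dimension $1-2/r$.
\end{theorem}

We now allow exceptional levels. A subordinator is a nondecreasing L\'evy process $S$ with $S(0)=0$. Its drift $b\ge0$ and L\'evy measure $\nu$ are given by
\[
 \E e^{-wS(\lambda)}=\exp\Bigl\{-\lambda\Bigl(bw+\int_{(0,\infty)}(1-e^{-wy})\,\nu(dy)\Bigr)\Bigr\},\qquad w,\lambda\ge0 .
\]
Put $q_+=1-p$ and $q_-=p$. If $r=2$, let $\mathcal C_\pm$ be the class of subordinators with $\E S(1)=f_\pm$ and jumps of size at most $mq_\pm$. If $r=3$, let $\mathcal C_\pm$ be the class of all subordinators with $\E S(1)\le f_\pm$.

\begin{theorem}\label{th:laws}
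Let $r\in\{2,3\}$ and suppose that $f_-,f_+>0$ exist.
\begin{enumerate}
\item[(i)] If $n^{r/2}(\Ht_{pn}-\Ht_p)$ converges in distribution in $[-\infty,\infty]$, then there are $S_\pm\in\mathcal C_\pm$ such that the limit has distribution function
\begin{equation}\label{eq:G}
 G(\pm t)=\E\Psi\bigl(\pm t^{1-2/r}S_\pm(t^{2/r})\bigr),\qquad t\ge0 .
\end{equation}
\item[(ii)] For any $S_\pm\in\mathcal C_\pm$ there is a kernel of degree $m$ on $\mathcal S\times[0,1]^2$, with the same $r$, $\Psi$ and $f_\pm$ at level $p$, for which the limit exists and is given by \eqref{eq:G}.
\end{enumerate}
\end{theorem}

For $r=2$, the limit is thus the time at which $S_+$ passes the independent level $Z$ if $Z>0$, and minus the time at which $S_-$ passes $|Z|$ if $Z<0$. The last result bounds the rate for every rank, without $(L_\pm)$.

\begin{proposition}\label{pr:rate}
Let $r\ge2$ and suppose that $f_-,f_+>0$ exist. Then $n(\Ht_{pn}-\Ht_p)$ is tight, and $c_n|\Ht_{pn}-\Ht_p|\to\infty$ in probability whenever $c_n/n^{r/2}\to\infty$. If $r=2$, no affine normalization of $\Ht_{pn}$ has a non-degenerate normal limit.
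\end{proposition}

\begin{remark}
For $r=1$ the conditions $(L_\pm)$ are void and $Z$ is normal with variance $m^2\zeta$. Statement (iii) of Theorem~\ref{th:main} is then the main theorem of \cite{mayer}, and statement (ii) is a uniform form of the quantile case of \cite[Theorem~2]{ferger}. The new cases are $r\ge2$. By Proposition~\ref{pr:rate}, for kernels of degree two with $F'(\Ht_p)>0$, the assumption $\zeta>0$ is also necessary for asymptotic normality.
\end{remark}

\begin{remark}
Statement (ii) of Theorem~\ref{th:main} needs no derivative and covers all normalizations. For example, if $F$ is continuous, then $n^{r/2}(F(\Ht_{pn})-p)\dto Z$ for every $p\in\mathcal P_r\setminus\mathcal E_r$. For $m=2$ this settles all but countably many levels.
\end{remark}

\begin{remark}
Every rate $n^\gamma$ with $1\le\gamma<r/2$ occurs; see Section~\ref{se:rates}. So the bounds of Proposition~\ref{pr:rate} cannot be improved. We do not list all limit laws at these slower rates, nor those at exceptional levels of rank $r\ge4$.
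\end{remark}

\section{Proofs of the theorems}\label{se:proofs}

As in \cite{serfling80, mayer}, we start by inverting $F_n$. With
\[
 D_n(x)=n^{r/2}\bigl(F_n(x)-F_n(\Ht_p)\bigr)
\]
we have $\E D_n(x)=n^{r/2}(F(x)-p)$, $|D_n(x)|=n^{r/2}U_n(g^x)$ and
\begin{equation}\label{eq:switch}
 \{\Ht_{pn}\le x\}=\{Z_n\le D_n(x)\}.
\end{equation}
We use two standard consequences of the Hoeffding decomposition \cite[Chapter~5]{serfling80}, in which $C$ depends only on $m$:
\begin{gather}
 \Var U_n(k)\le C\sum_{j=1}^m n^{-j}\Var k_j, \label{eq:var}\\
 \E\Bigl(U_n(k)-\E k-\frac mn\sum_{i=1}^n\bigl(k_1(\xi_i)-\E k\bigr)\Bigr)^2\le Cn^{-2}\,\E k^2. \label{eq:proj}
\end{gather}

\subsection{Two lemmas}

The first lemma says that the two sides of the inequality $Z_n\le D_n(x)$ may always be treated as independent. Bourguin and Peccati~\cite{bp} proved, by another method, related independence results for $U$-statistics with Gaussian and Poisson limits.

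\begin{lemma}\label{le:indep}
As $n\to\infty$, $\ \sup_{x\in\R}\bigl|\Prob{\Ht_{pn}\le x}-\E\Psi(D_n(x))\bigr|\to0$.
\end{lemma}

\begin{proof}
Fix $0<\eta<1$. The kernel $\psi_r$ is canonical, that is, its integral in any one argument vanishes. By the Hoeffding decomposition, $Z_n+\binom mr n^{r/2}U_n(\psi_r)\to0$ in $L^2$. Take a finite partition $B_1,\dots,B_L$ of $\mathcal S$ into sets of positive probability, and let $\psi'$ be the conditional expectation of $\psi_r$ given the product partition of $\mathcal S^r$. It is symmetric and canonical, so
\[
 \E U_n(\psi_r-\psi')^2=\binom nr^{-1}\E(\psi_r-\psi')^2 .
\]
Since rectangles generate the product $\sigma$-field, we can choose the partition so that $Z_n'=-\binom mr n^{r/2}U_n(\psi')$ satisfies
\begin{equation}\label{eq:approx}
 \Prob{|Z_n-Z_n'|>\eta}\le\eta\quad\text{for large }n.
\end{equation}
Note that $Z_n'$ depends only on the numbers of observations in the cells $B_l$.

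Let $\xi_{l,i}$, for $l\le L$ and $i\ge1$, have law $P(\,\cdot\mid B_l)$. Let $N$ and $N^*$ be multinomial vectors with parameters $n$ and $(P(B_l))_l$, and take all these variables independent. Consider the two samples $(\xi_{l,i}: i\le N_l)$ and $(\xi_{l,i}: i\le N^*_l)$. Up to ordering, each is an i.i.d.\ sample of size $n$ from $P$. Compute $Z_n$, $Z_n'$ and $D=D_n(x)$ from the first sample, and let $D^*$ be $D_n(x)$ computed from the second. Then $Z_n'$ is a function of $N$, so it is independent of $D^*$.

Let $T$, $T^*$ and $T^\circ$ be the sums of $g^x$ over the $m$-subsets of the first sample, the second sample and their common part $(\xi_{l,i}: i\le\min(N_l,N_l^*))$. Let $T_{l,i}$ be the part of $T$ that involves the index $(l,i)$, and read $0/0$ as $0$. Given $N$ and $N^*$, the ratios $T_{l,i}/T$, $i\le N_l$, are identically distributed, and their sum is at most $m$. Each therefore has conditional mean at most $m/N_l$. Since $0\le T-T^\circ\le\sum_l\sum_{N_l^*<i\le N_l}T_{l,i}$, bounded convergence gives
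\[
 \E\,\frac{T-T^\circ}{T}\le m\sum_{l=1}^L\E\,\frac{(N_l-N_l^*)^+}{\max(N_l,1)}\to0 .
\]
The same holds for $T^*$. Hence $\Prob{|D-D^*|>\eta|D^*|}\to0$, uniformly in $x$.

By P\'olya's theorem, the distribution function of $Z_n$ converges uniformly to $\Psi$. Using \eqref{eq:approx} twice and conditioning on $D^*$, we get, uniformly in $x$,
\begin{align*}
 \Prob{Z_n\le D}&\le\Prob{Z_n'\le D^*+\eta|D^*|+\eta}+\eta+o(1)\\
 &\le\E\Psi(D^*+\eta|D^*|+2\eta)+2\eta+o(1).
\end{align*}
The corresponding lower bound holds with $-\eta$ in place of $\eta$. As $\Psi$ is a continuous distribution function, $\Psi(y\pm\eta(|y|+2))\to\Psi(y)$ uniformly in $y$ as $\eta\to0$. Since $D^*$ has the law of $D$, the lemma follows from \eqref{eq:switch}.
\end{proof}

The second lemma is a weak law of large numbers for nonnegative kernels. For $m=1$ it is the classical criterion for relative stability. Truncation by conditional expectations is familiar from the strong law of Lata{\l}a and Zinn~\cite{lz}, and the converse uses the standard device of size-biasing.

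\begin{lemma}\label{le:lln}
Let $n\to\infty$ along some sequence, and let $k\ge0$ be symmetric kernels of degree $m$, varying along the sequence, with $\E k=1$. Then $U_n(k)\to1$ in probability if and only if
\begin{equation}\label{eq:lln}
 \E[k_j;\ k_j>\eps n^j]\to0\quad\text{for all }\eps>0\text{ and }1\le j\le m .
\end{equation}
\end{lemma}

\begin{proof}
Assume \eqref{eq:lln} and fix $\eps$. Put
\[
 k'(y)=k(y)\prod_{\emptyset\ne I\subset\{1,\dots,m\}}\Ind\{k_{|I|}(y_I)\le\eps n^{|I|}\}.
\]
Then $\E|U_n(k)-U_n(k')|=\E(k-k')\le\sum_j\binom mj\E[k_j;k_j>\eps n^j]\to0$. Also $k_j'\le\min(k_j,\eps n^j)$, so $\E(k_j')^2\le\eps n^j$, and \eqref{eq:var} gives $\Var U_n(k')\le Cm\eps$. As $\eps$ is arbitrary, $U_n(k)\to1$ in probability.

Conversely, let $U=U_n(k)\to1$ in probability. Since $U\ge0$ and $\E U=1$, the convergence holds in $L^1$. Let $\Q$ be the probability measure with density $k(\xi_1,\dots,\xi_m)$ with respect to $\mathbf P$. By symmetry, for every $\eta>0$,
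\[
 \Q\{|U-1|>\eta\}=\E[U;\ |U-1|>\eta]\to0 .
\]
Write $U=U'+U''$, where $U'$ collects the terms that involve none of $\xi_1,\dots,\xi_m$. Then $\E U''\le m^2/n$, so $U'\to1$ in $\mathbf P$-probability. But $U'$ has the same law under $\Q$ as under $\mathbf P$. Hence $U''\to0$ in $\Q$-probability.

Fix $j$ and put
\[
 T=\binom nm^{-1}\sum_{J\supset\{1,\dots,j\}}k(\xi_J),\qquad \tau=\E(T\mid\xi_1,\dots,\xi_j).
\]
Then $T\le U''$ and $\tau=\binom{n-j}{m-j}\binom nm^{-1}k_j\ge n^{-j}k_j$. Symmetry in $\xi_{j+1},\dots,\xi_n$ gives
\[
 \Q\{T\le\eta\tau\}=\E[T;\ T\le\eta\tau]/\E T\le\eta .
\]
Therefore
\[
 \E[k_j;k_j>\eps n^j]=\Q\{k_j>\eps n^j\}\le\Q\{\tau>\eps\}\le\eta+\Q\{U''>\eta\eps\}=\eta+o(1),
\]
which proves \eqref{eq:lln}.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

We treat the right-hand side. For the left-hand side, replace $D_n$ by $-D_n$ and $\Psi(w)$ by $1-\Psi(-w)$.

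For $x>\Ht_p$ with $\delta_x>0$, put $k=g^x/\delta_x$ and $d=n^{r/2}\delta_x$. Then $D_n(x)=d\,U_n(k)$ and
\begin{equation}\label{eq:translate}
\begin{gathered}
 \E[k_j;k_j>\eps n^j]=\delta_x^{-1}\E[g_j^x;\ g_j^x>\eps n^j\delta_x],\\
 n^j\delta_x=d^{2j/r}\delta_x^{1-2j/r}=d\,n^{j-r/2}.
\end{gathered}
\end{equation}

\emph{(i) implies (ii).} It is enough to consider sequences of pairs $(n,x)$ with $n\to\infty$ and $x\ge\Ht_p$, along which $\delta_x$ converges and $d\to d_0\in[0,\infty]$. We must show that $\Prob{Z_n\le D_n(x)}\to\Psi(d_0)$. By \eqref{eq:Z}, this follows from
\begin{equation}\label{eq:Dlimit}
 D_n(x)\to d_0\quad\text{in probability}.
\end{equation}
If $d_0=0$, Markov's inequality gives \eqref{eq:Dlimit}. If $d_0>0$, it suffices by Lemma~\ref{le:lln} to verify \eqref{eq:lln}. This is trivial if $\lim\delta_x>0$, since $k$ is then bounded. So let $\delta_x\to0$. For $j\le r/2$, the expression in \eqref{eq:translate} tends to zero by $(L_+)$, because $d$ is bounded away from zero. For $j>r/2$ it eventually vanishes, because $g_j^x\le1$ and $n^j\delta_x\to\infty$.

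\emph{(ii) implies (i).} For $c>0$, the function $\Psi(w)-cw$ attains its maximum over $w\ge0$. If $w$ is a maximizer for $c$ and $w'$ is one for $c'>c$, then adding the two defining inequalities gives $w'\le w$. Consequently the maximizer is unique for all but countably many $c$. Since $\Psi(0)<1$, the point $0$ is not a maximizer for small $c$. We can thus fix $c>0$ and $w_0>0$ such that
\[
 \rho(w)=\Psi(w_0)+c(w-w_0)-\Psi(w),\qquad w\ge0,
\]
is positive except at $w_0$. The function $\rho$ is continuous and tends to infinity with $w$.

Take any sequence of points $x>\Ht_p$ with $0<\delta_x\to0$, and let $n=\lceil(w_0/\delta_x)^{2/r}\rceil$. Then $\E D_n(x)=d\to w_0$. By (ii) and Lemma~\ref{le:indep}, also $\E\Psi(D_n(x))\to\Psi(w_0)$. Hence $\E\rho(D_n(x))\to0$, which forces $D_n(x)\to w_0$ in probability. So $U_n(k)\to1$ in probability, and Lemma~\ref{le:lln} and \eqref{eq:translate} give \eqref{eq:L}.

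\emph{(ii) and (iii) are equivalent.} Clearly (ii) implies (iii). Conversely, put $x=\Ht_p+tn^{-r/2}$. Both terms in (ii) are nondecreasing in $t\ge0$ and at most $1$. By (iii), and by \eqref{eq:Z} for $t=0$, both converge pointwise to $\Psi(f_+t)$. This limit is continuous and tends to $1$ as $t\to\infty$, so the convergence is uniform. \qed

\begin{proof}[Proof of Corollary \ref{co:main}]
The first equivalence follows from Theorem~\ref{th:main}, and the representation implies convergence by \eqref{eq:Z}. For the remaining implication we use the argument of Ghosh~\cite{ghosh}. Assume $(L_\pm)$ and put $T_n=fn^{r/2}(\Ht_{pn}-\Ht_p)$. By \eqref{eq:switch} and \eqref{eq:Dlimit}, for all $t\in\R$ and $\eta>0$,
\[
 \Prob{T_n\le t,\ Z_n\ge t+\eta}+\Prob{T_n>t,\ Z_n\le t-\eta}\to0 .
\]
Since $Z_n$ is tight, applying this to a finite grid of values $t$ gives $T_n-Z_n\to0$ in probability.
\end{proof}

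\subsection{Proof of Theorem \ref{th:levels}}

The case $r=1$ is trivial. Let $r\ge2$ and $s=1-2/r$. We consider failure of $(L_+)$; the argument for $(L_-)$ is its mirror image.

Suppose that $(L_+)$ fails at $p\in\mathcal P_r$. Since $\delta_x^{1-2j/r}\ge\delta_x^s$, there are an index $j\le r/2$, a rational $\eps>0$ and a sequence of points $x>\Ht_p$ with $0<\delta_x\to0$ such that $\mathbf P\{g_j^x>\eps\delta_x^s\}>0$. Let $p'\in\mathcal P_r$ with $p'>p+\delta_x=F(x)$. Then $\Ht_{p'}>x$, so
\[
 g^x\le\Ind\{h\le\Ht_{p'}\}-\Ind\{h\le\Ht_p\}.
\]
Both levels have rank $r>j$, whence $g_j^x\le p'-p$ almost surely. Thus $p'-p>\eps\delta_x^s$. We have shown that, along the sequence,
\begin{equation}\label{eq:gap}
 (p+\delta_x,\ p+\eps\delta_x^s)\cap\mathcal P_r=\emptyset .
\end{equation}

If $r=2$, then $s=0$ and $(p,p+\eps)$ does not meet $\mathcal P_2$. A set of reals has at most countably many points that are isolated from the right, which proves the claim for $r=2$.

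If $r\ge3$, then for small $\delta_x$ the interval in \eqref{eq:gap} has length at least $\eps\delta_x^s/2$. It lies in a component $(a,b)$ of $(0,1)\setminus\overline{\mathcal P_r}$ with $p\le a\le p+\delta_x$. Hence $p$ belongs to the interval
\[
 A_{a,b}=\bigl[a-(2(b-a)/\eps)^{1/s},\ a\bigr].
\]
Discard the countably many $p$ that are left endpoints of components. Since $\delta_x\to0$, each remaining $p$ lies in $A_{a,b}$ for infinitely many components. The $s$th powers of the lengths of all the $A_{a,b}$ sum to at most $2/\eps$. So the set of points lying in infinitely many of them has $s$-dimensional Hausdorff measure zero. A union over rational $\eps$ completes the upper bound.

For sharpness, let $m=r\ge3$. Take integers $M_l\to\infty$, put $\rho_l=M_l^{-1/s}$, and set
\[
 K=[0,1]\cap\bigcap_{l\ge1}\ \bigcup_{i\ge0}\,[i/M_l,\ i/M_l+\rho_l].
\]
If $M_l$ grows fast enough, $K$ has Hausdorff dimension $s$ \cite[Example~4.7]{falconer}. Let $\xi_i=(u_i,v_i)$ be uniform on $[0,1]^2$, and put
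\begin{equation}\label{eq:V}
 V=(v_1+\dots+v_m)\bmod1 .
\end{equation}
The variables $V$ and $W=1-(1-\min_{i\le m}u_i)^m$ are independent and uniform on $[0,1]$. Define $h=a+(b-a)W$ if $V$ lies in the component $(a,b)$ of $(0,1)\setminus K$, and $h=V$ otherwise. Then $F$ is uniform. Let $p\in K\cap(0,1)$. Almost surely $\Ind\{h\le p\}=\Ind\{V\le p\}$, and $V$ is independent of any $m-1$ of the observations. So the rank at level $p$ is $m$.

For large $l$, there is a component $(a,b)$ with $p\le a\le p+\rho_l$ and $b-a\ge1/(2M_l)=\rho_l^s/2$. Let $x=p+2\rho_l$, so that $\delta_x=2\rho_l$. Since $W\le mu_1$, we have $g^x=1$ almost surely on the event that $V\in(a,b)$ and $u_1\le\rho_l/(m(b-a))$. Therefore $g_1^x\ge b-a>\delta_x^s/4$ on an event of probability $\rho_l/(m(b-a))$. The expression in \eqref{eq:L}, with $j=1$ and $\eps=1/4$, is thus at least $1/(2m)$. Hence $K\cap(0,1)\subset\mathcal E_r$. \qed

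\subsection{Proof of Theorem \ref{th:laws}}

We may assume that $\Ht_p=0$. Again the two sides are symmetric, and we give the details for $x>0$. Suppose that $n\to\infty$ and $xn^{r/2}\to t\in(0,\infty)$. Since $r\le3$, we have $n^{r-2}\delta_x\to0$, and \eqref{eq:proj} yields
\begin{equation}\label{eq:linear}
 D_n(x)=n^{r/2}\delta_x+mn^{r/2-1}\sum_{i=1}^n\bigl(g_1^x(\xi_i)-\delta_x\bigr)+o_{\mathbf P}(1).
\end{equation}
Put $Y_i=mx^{2/r-1}g_1^x(\xi_i)$, and define a measure on the compact space $[0,\infty]$ by
\[
 \mu_x(B)=x^{-2/r}\,\E[Y_1;\ Y_1\in B].
\]
Its total mass is $m\delta_x/x$, which tends to $mf_+$ as $x\to0$.

\begin{lemma}\label{le:sub}
Suppose that $n\to\infty$, $xn^{r/2}\to t\in(0,\infty)$ and $\mu_x\to\mu$ weakly, along some sequence of pairs $(n,x)$. Then $D_n(x)\dto t^{1-2/r}S(t^{2/r})$, where $S\in\mathcal C_+$ has drift $\mu\{0\}-(m-1)f_+$ and L\'evy measure $y^{-1}\mu(dy)$ on $(0,\infty)$.
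\end{lemma}

\begin{proof}
Let $\lambda=t^{2/r}=\lim nx^{2/r}$. For $w>0$, the function $e_w(y)=(1-e^{-wy})/y$ is continuous on $[0,\infty]$, with $e_w(0)=w$ and $e_w(\infty)=0$. Hence
\[
 \E e^{-w\sum_{i\le n}Y_i}=\Bigl(1-x^{2/r}\int e_w\,d\mu_x\Bigr)^n\to\exp\Bigl\{-\lambda\int e_w\,d\mu\Bigr\}.
\]
The limit is the Laplace transform at time $\lambda$ of a subordinator with drift $\mu\{0\}$ and the stated L\'evy measure. By \eqref{eq:linear},
\[
 D_n(x)=t^{1-2/r}\Bigl(\sum_{i\le n}Y_i-(m-1)f_+\lambda\Bigr)+o_{\mathbf P}(1),
\]
which gives the convergence. As $D_n(x)\ge0$, the limit is nonnegative, so $\int e_w\,d\mu\ge(m-1)f_+w$. Dividing by $w$ and letting $w\to\infty$ shows that the drift of $S$ is nonnegative. Finally, $\E S(1)=f_+-\mu\{\infty\}\le f_+$. If $r=2$, then $Y_1\le m\Prob{h>0\mid\xi_1}=mq_+$, so $\mu$ is carried by $[0,mq_+]$. In both cases $S\in\mathcal C_+$.
\end{proof}

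\emph{Proof of (i).} By compactness, $\mu_x$ converges weakly to some $\mu$ along a sequence $x\downarrow0$. Let $S_+$ be the associated subordinator. For $t>0$, take $n=\lceil(t/x)^{2/r}\rceil$ along this same sequence. Lemmas~\ref{le:indep} and~\ref{le:sub} give
\[
 \Prob{n^{r/2}\Ht_{pn}\le xn^{r/2}}\to\E\Psi\bigl(t^{1-2/r}S_+(t^{2/r})\bigr),\qquad xn^{r/2}\to t .
\]
So \eqref{eq:G} holds at all continuity points $t>0$ of $G$, with $S_+$ not depending on $t$. The right-hand side of \eqref{eq:G} is continuous in $t$, because subordinators are continuous in probability. Hence \eqref{eq:G} holds everywhere.

\emph{Proof of (ii).} Let $S_+$ have drift $b$ and L\'evy measure $\nu$, and write $q=q_+$. The function $\varphi(z)=\inf\{y>0:\nu(y,\infty)\le z\}$ is nonincreasing on $(0,\infty)$, and it maps Lebesgue measure on $\{\varphi>0\}$ to $\nu$. Put
\[
 \ell=f_+-\E S_+(1)=f_+-b-\int_0^\infty\varphi(z)\,dz\ge0 .
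\]
If $r=2$, then $\ell=0$ and $\varphi\le mq$. For $x>0$ and $u\in[0,1]$, let
\[
 a_x(u)=\begin{cases}1,&u\le\ell x/(mq),\\[2pt]
 \min\bigl\{1,\ x^{1-2/r}\varphi(ux^{-2/r})/(mq)\bigr\},&\text{otherwise}.\end{cases}
\]
Attach to each $\xi_i$ an independent uniform mark $(u_i,v_i)\in[0,1]^2$. With $V$ as in \eqref{eq:V}, define
\[
 \kappa_x=\frac{bx}q+\sum_{i=1}^m a_x(u_i),\qquad R_+=\min\bigl\{1,\ \inf\{x>0:\kappa_x\ge V\}\bigr\}.
\]
The function $x\mapsto\kappa_x$ is nondecreasing. Almost surely it tends to $0$ as $x\downarrow0$, and it is almost surely continuous at any given point. Thus $R_+>0$ almost surely, and for fixed $x\in(0,1)$ the events $\{R_+\le x\}$, $\{R_+<x\}$ and $\{V\le\kappa_x\}$ agree almost surely. Define $R_-$ in the same way from $S_-$, $q_-$ and $f_-$. The new kernel is
\[
 h^*=R_+\Ind\{h>0\}-R_-\Ind\{h\le0\}.
\]
It has no atom at $0$, and $\Ind\{h^*\le0\}=\Ind\{h\le0\}$ almost surely. From now on, $g^x$, $\delta_x$ and $D_n$ refer to $h^*$ and the base point $0$.

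We have $\Prob{h>0\mid\xi_1}=q$, and $V$ is independent of $(v_1,u_1,\dots,u_m)$. Therefore $g_1^x=q\,\E(\min(1,\kappa_x)\mid u_1)$. The substitution $u=zx^{2/r}$ and dominated convergence give
\[
 mq\,\E a_x(u_1)=x\Bigl(\ell+\int_0^\infty\varphi(z)\,dz\Bigr)+o(x).
\]
For numbers $\alpha_i\in[0,1]$, we have $\sum\alpha_i-\sum_{i<j}\alpha_i\alpha_j\le1-\prod(1-\alpha_i)\le1$. Applied to the $m+1$ independent summands of $\kappa_x$, this shows that $\E(\kappa_x-\min(1,\kappa_x))=O(x^2)$. Consequently
\begin{gather*}
 \delta_x=bx+mq\,\E a_x(u_1)+O(x^2)=f_+x+o(x),\\
 \E\bigl|g_1^x-\delta_x-q\bigl(a_x(u_1)-\E a_x(u_1)\bigr)\bigr|=O(x^2).
\end{gather*}
Together with the same computation on the left, this shows that $h^*$ has $p$th quantile $0$ and the same $r$, $\Psi$ and $f_\pm$ as $h$. For $x=tn^{-r/2}$, formula \eqref{eq:linear} becomes
\[
 D_n(x)=bt+mqn^{r/2-1}\sum_{i=1}^n a_x(u_i)+o_{\mathbf P}(1).
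\]
The event $mq\,a_x(u_i)\ne x^{1-2/r}\varphi(u_ix^{-2/r})$ has probability $0$ if $r=2$. If $r=3$, it has probability $O(x)=o(1/n)$ by Markov's inequality. Hence, with $\lambda=t^{2/r}$,
\[
 D_n(x)=t^{1-2/r}\Bigl(b\lambda+\sum_{i=1}^n\varphi(nu_i/\lambda)\Bigr)+o_{\mathbf P}(1).
\]
The Laplace transform of the last sum is
\[
 \Bigl(1-\frac\lambda n\int_0^{n/\lambda}\bigl(1-e^{-w\varphi(z)}\bigr)dz\Bigr)^n\to\exp\Bigl\{-\lambda\int(1-e^{-wy})\,\nu(dy)\Bigr\}.
\]
So $D_n(x)\dto t^{1-2/r}S_+(t^{2/r})$, and Lemma~\ref{le:indep} gives \eqref{eq:G}. \qed

\subsection{Proof of Proposition \ref{pr:rate}}

Let $T_n=n(\Ht_{pn}-\Ht_p)$ and $x=\Ht_p\pm t/n$ with $t>0$. Since $\psi_1=0$, inequality \eqref{eq:var}, applied to $\psi$ and to $g^x$, gives $\Var F_n(x)\le C'(n^{-2}+\delta_x/n)$. The event $\{T_n>t\}$, respectively $\{T_n\le-t\}$, implies $|F_n(x)-F(x)|\ge\delta_x$. Its probability is therefore at most $C'((n\delta_x)^{-2}+(n\delta_x)^{-1})$. As $n\delta_x\to f_\pm t$, the sequence $T_n$ is tight.

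If $c_n/n^{r/2}\to\infty$, then $\E|D_n(\Ht_p\pm t/c_n)|\to0$. By \eqref{eq:switch}, both probabilities $\mathbf P\{\Ht_{pn}\le\Ht_p\pm t/c_n\}$ tend to $\Psi(0)$. This proves the second claim.

Finally, let $r=2$ and $f=\max(f_-,f_+)$. By Markov's inequality, $|D_n(\Ht_p\pm t/n)|\le2ft$ with probability at least $1/2+o(1)$. Lemma~\ref{le:indep} then shows that every subsequential limit $T$ of $T_n$ satisfies
\[
 \Prob{|T|\ge t}\ge\tfrac12\Prob{|Z|>2ft},\qquad t>0 .
\]
As a double integral, $Z=\sum_i\lambda_i(N_i^2-1)$ with independent standard normal $N_i$ and some $\lambda_i\ne0$. So $\E e^{w|Z|}=\infty$ for large $w$, and the same follows for $T$. Hence $T$ is neither constant nor normal. The convergence of types theorem now excludes a non-degenerate normal limit under any affine normalization. \qed

\section{Examples}\label{se:examples}

\subsection{Median interpoint angle}

Let the $\xi_i$ be uniform on the unit sphere of $\R^d$, $d\ge2$, and let $h$ be the angle between two points. By rotation invariance, $\psi_1=0$ and $g_1^x=\delta_x$ at every level $p$. So $r=2$ and $(L_\pm)$ hold, and by Corollary~\ref{co:main} every quantile converges at rate $n$.

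For the circle and $p=1/2$, we have $\Ht_p=\pi/2$ and $f=1/\pi$. In angular coordinates,
\[
 \psi(y,z)=\tfrac12\sgn\cos(y-z)=\frac2\pi\sum_{l\ge0}\frac{(-1)^l}{2l+1}\cos\bigl((2l+1)(y-z)\bigr).
\]
The double integrals of these cosines are $E_l-1$, with independent standard exponential variables $E_l$. Therefore
\[
 n\Bigl(\Ht_{pn}-\frac\pi2\Bigr)\dto-2\sum_{l\ge0}\frac{(-1)^l}{2l+1}(E_l-1).
\]

\subsection{A median with a Poisson component}

Let the $\xi_i$ be uniform on $[-1,1]$, let $p=1/2$, and consider
\[
 h(y,z)=\tfrac12\bigl(|y+z|-|y-z|\bigr)=\sgn(yz)\min(|y|,|z|).
\]
This kernel is Lipschitz, and $F$ has density $1-|x|$ on $[-1,1]$, so $\Ht_p=0$ and $f=1$. Here $\psi(y,z)=-\frac12\sgn y\,\sgn z$ almost everywhere. Thus $r=2$ and $Z=(N^2-1)/2$, with $N$ standard normal.

For $0<x<1$, the function $2g_1^x(y)$ equals $1$ if $0<|y|\le x$, and equals $x$ if $|y|>x$. So $(L_+)$ fails, and $\mu_x$ converges to the sum of the unit masses at $0$ and $1$. By Lemma~\ref{le:sub} and symmetry, $S_+$ and $S_-$ are Poisson processes of rate one. Let $\Pi$ be such a process, independent of $N$. By Lemma~\ref{le:indep}, for $t>0$,
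\begin{align*}
 \Prob{n\Ht_{pn}\le t}&\to\Prob{N^2\le1+2\Pi(t)},\\
 \Prob{n\Ht_{pn}\le-t}&\to\Prob{|N|\le1}e^{-t}.
\end{align*}
The limit is unbounded below, whereas the variable $Z/f$ suggested by linearization is at least $-1/2$.

\subsection{Intermediate rates}\label{se:rates}

Let $m\ge3$ and $1\le\gamma<m/2$. Let $\xi_i=(\sigma_i,u_i,v_i)$ be uniform on $\{-1,1\}\times[0,1]^2$. With $V$ as in \eqref{eq:V}, put
\[
 h=\sigma_1\cdots\sigma_m\max\Bigl\{\min_{i\le m}u_i^\gamma,\ V^{\gamma/(\gamma-1)}\Bigr\},
\]
where the second entry is read as $0$ if $\gamma=1$. For $p=1/2$ we have $\Ht_p=0$, $r=m$ and $f_\pm=m/2$.

Let $x=tn^{-\gamma}$ with $t>0$. With probability tending to $\exp(-t^{1/\gamma})$, all of $u_1,\dots,u_n$ exceed $x^{1/\gamma}$, and then $D_n(x)=0$. Otherwise, given the $u_i$, the count $\binom nmU_n(g^x)$ is a sum of at least $\binom{n-1}{m-1}$ indicators with mean $x^{1-1/\gamma}/2$. They are pairwise independent, because each of two distinct $m$-subsets contains an index that the other does not. By Chebyshev's inequality, the count is then at least a constant multiple of $n^{m-\gamma}$ with conditional probability tending to one. In that case $D_n(x)$ is at least a constant multiple of $n^{m/2-\gamma}$, which tends to infinity.

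Since $Z_n$ depends only on the signs $\sigma_i$, we obtain from \eqref{eq:switch}, and from the same argument at $-x$, that
\begin{align*}
 \Prob{n^\gamma\Ht_{pn}>t}&\to(1-\Psi(0))\exp(-t^{1/\gamma}),\\
 \Prob{n^\gamma\Ht_{pn}\le-t}&\to\Psi(0)\exp(-t^{1/\gamma}).
\end{align*}
Thus Weibull laws, which Lao and Mayer~\cite{lm} obtained for the extreme kernel values, can also govern the median.

\end{document}
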